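# DEEP SPECTRUM CARTOGRAPHY WITH MANY EMITTERS: THE WORST-CASE COST OF ONE-WAY QUANTIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantized spectrum cartography (SC) recovers a radio map of $R$ emitters over $K$ frequency bins from $N$ sensors that send $B$ bits each. Existing guarantees for deep generative priors analyze a Gaussian-dithered quantizer. This work determines how much any quantizer can improve on them when the sensors do not interact. Let $d$ be the latent dimension times the logarithm of the generator's Lipschitz bound, and let the total emitter power be at most $s$ times the allowed peak level. For $N\ge Rd$, the optimal mean squared error is of order
$$\frac{sd}{N}\Big[1+\frac KB\log\Big(1+\frac{R}{sK}\Big)\Big].$$
The result is worst-case over generators. It assumes noiseless sensing, an exact model, a latent dimension of at least $\max\{K,32\}$, and a Lipschitz bound no smaller than the grid size, itself at least $N$. We also cover arbitrarily many emitters. For $s=1$, one bit per bin then gives error of order $(d/N)\log(1+N/d)$, while a fixed Gaussian quantizer leaves error at least of order $\sqrt{d/N}$. Our decoder is not computationally efficient.

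*Index Terms*— Spectrum cartography, generative prior, quantized feedback, minimax lower bound.

## 1. INTRODUCTION

SC estimates received power over space and frequency from a few scattered sensors. Recovery is provable under low-rank tensor priors [4] and under a learned generator for the field of one emitter [3]. To account for rate-limited links, Timilsina, Shrestha and Fu [1, 2] combined the generator with Gaussian dithering and scalar quantization. Their bound on the mean squared error (MSE) decays as $N^{-1/2}$ and grows polynomially with the number of emitters.

Such a bound does not separate the loss caused by sparse sampling, by the bit budget, and by the choice of quantizer. The distinction matters most in a crowded band. There, many weak emitters produce small fluctuations over a large area, a few strong ones produce large fluctuations over a small area, and a sensor does not know which case it faces.

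In this work, we separate the three losses for noiseless sensors, an exact model and worst-case generators, under the size conditions (3) below. We find the minimax error over all one-way protocols, up to absolute constants. At fixed total power, the number of emitters does not affect the order of the error with real-valued feedback. With one bit per bin, it costs a factor logarithmic in $R/K$, and no one-way protocol avoids this factor. Threshold quantizers with a fixed number of levels, including that of [1] under any tuning, pay a polynomial factor.

## 2. PROBLEM STATEMENT AND BACKGROUND

Index the $n=IJ$ grid points by $x\in[n]$, and scale the allowed peak level to one. A *generator* is a map $g:\{z\in\mathbb R^D:\|z\|_2\le\zeta\}\to[0,1]^n$ that is $P$-Lipschitz for the Euclidean norms. Its outputs are spatial loss fields (SLFs). For an integer $1\le s\le R$, let
$$\mathcal X_g=\Big\{X=\sum_{r=1}^Rg(z_r)\circ c_r:\ c_r\ge0,\ \|c_r\|_2\le\sqrt K,\ \max_{x,k}X(x,k)\le1,\ \sum_r\|c_r\|_1\le sK\Big\}.\tag{1}$$
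Here $c_r\in\mathbb R^K$ is the power spectrum of emitter $r$, and $\circ$ is the outer product. The last constraint limits the total power, averaged over bins, to $s$. For $s=R$ it is redundant, and (1) is the model of [1] with spectral bound $\kappa=\sqrt K$.

The sensor locations $x_1,\dots,x_N$ are independent and uniform. Let $U$ consist of these locations and any shared randomness. In a *one-way protocol*, sensor $i$ sends $B$ bits computed from $U$ and its fiber $X(x_i,:)$. The fusion center forms $\widehat X$ from $U$ and the messages. Everyone may use $g$, but the $z_r$ and $c_r$ are unknown. With $\|X\|^2=\|X\|_F^2/(nK)$, define
$$\mathcal E_B=\sup_g\ \inf_{\rm protocols}\ \sup_{X\in\mathcal X_g}\mathbb E\|\widehat X-X\|^2.$$
Logarithms and entropies are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

### 2.1. Provable SC using Gaussian Quantization

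In [1], a sensor reports which of $Q$ intervals contains $\log(X(x_i,k)+a)+V_{ik}$. Here $a>0$, and the independent dithers $V_{ik}\sim\mathcal N(0,\sigma^2)$ are unknown to the center. For an exact model, the stated MSE bound for maximum likelihood is $\sqrt{R(K+D)}/(K\sqrt N)$, up to logarithms and quantizer constants. The factor $1/K$ cannot hold as printed; see Remark 1.

Later work retains Gaussian dithering with untrained [6] and diffusion [7] priors. As summarized in [7], the guarantees for generators require on the order of $R(D+K)$ sensors. The earlier quantized method in [5] assumes known spectra.

### 2.2. Related Results and Tools

For one bin and $s=1$, our problem is regression over a convex hull. With $M$ bounded functions, noiseless labels give error $O(\log M/N)$ [8], whereas noisy labels give a square-root rate when $M$ is large [9]. For sign measurements of approximately sparse vectors under Gaussian designs, the squared-error exponent is $2/3$, up to logarithms [10]. Theorem 2 gives SC counterparts of these two slow rates. Our main contribution is Theorem 1, whose lower bound allows arbitrary quantizers.

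Several tools are borrowed. Random binning goes back to Slepian–Wolf coding [11]. Quantizers with disconnected cells appear in [12] and, with random signs, in one-bit mean estimation [13]. Lemma 1 adapts the entropy bound for martingales of probability vectors [14]; see also [15]. Lemma 5 uses Kashin representations [16]. Placing a hard family inside a generator's range follows [17].

## 3. PROPOSED APPROACH

### 3.1. Multiscale Quantization

Fix an integer $L\ge0$ and put $b=\max\{1,\lfloor B/2\rfloor\}$. A sensor with fiber $y\in[0,1]^K$ prepares two items. All random choices are independent, fresh for each sensor, and known to the center.

1. **Hash.** Form $V=(\lfloor Ny_k+u\rfloor)_{k\le K}$, with $u$ uniform on $[0,1)$. Send $\chi(V)$, where $\chi$ is a uniformly random function into $\{0,1\}^b$.
2. **Scrambled digits.** Choose a uniform subset of $\min\{b,KL\}$ pairs $(k,j)\in[K]\times\{0,\dots,L-1\}$. For each, send $\epsilon_{kj}(\lfloor2^jy_k+u_{kj}\rfloor)$. Here $u_{kj}$ is uniform on $[0,1)$, and $\epsilon_{kj}$ assigns independent fair signs to the integers.

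If $B=1$, a shared fair coin decides which item is sent. The digits control errors larger than about $2^{-L}$, and the hash controls the rest. The sensors never evaluate $g$.

### 3.2. Decoder Design

Put $\eta=N^{-7}$. Take an $(\eta/P)$-net of the latent ball with $M\le(1+2P\zeta/\eta)^D$ points. Given $X\in\mathcal X_g$, replace each $g(z_r)$ by $(g(v_r)-\eta)_+$, where $v_r$ is a nearest net point. Round each $c_r(k)$ down to a multiple of $\eta/R$. The resulting maps $\widetilde X$ form a finite set $\mathcal X_0$, with
$$0\le X-\widetilde X\le(2sK+1)\eta,\qquad \log|\mathcal X_0|\le R\log M+RK\log(1+R\sqrt K/\eta).\tag{2}$$

Suppose that, for every prior on $\mathcal X_0$, the posterior mean has Bayes risk at most $r$. By the minimax theorem for a finite parameter set, some mixture of posterior means has risk at most $2r$ at every point of $\mathcal X_0$. This mixture is our decoder.

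### 3.3. Performance Characterization

**Theorem 1.** *Let $d=D\log(P\zeta)$ and $\rho=\min\{R,NB/d\}/(sK)$. Assume*
$$D\ge\max\{K,32\},\qquad \max\{2,sd\}\le N\le IJ\le P\zeta.\tag{3}$$
*Then, for every $B\ge1$,*
$$\mathcal E_B\asymp\frac{sd}{N}\Big[1+\frac KB\log(1+\rho)\Big].\tag{4}$$
*With unquantized fibers, the minimax error is $\asymp sd/N$. The upper bound in (4) is attained by the scheme above. It holds without (3) if $d$ is replaced everywhere by $\bar d=(D+K)\log(2N(1+P\zeta))$.*

Thus, when $N\ge Rd$, matching real-valued feedback within a constant factor takes
$$B\asymp K\log\Big(1+\frac R{sK}\Big)$$
bits per sensor. This is about $R/s$ for few emitters, regardless of the bandwidth, and it grows only logarithmically once $R>sK$. For $s=R$, one bit per *sensor* already achieves the optimal order $Rd/N$.

Call a protocol a *threshold protocol* if each sensor reports the position of each entry among $Q-1$ thresholds. The thresholds may depend on $g$, $U$, the sensor and the bin. This covers the quantizer of [1] for any $a$, $\sigma$ and intervals, even with the dither revealed.

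**Theorem 2.** *Assume (3), and let $m\ge1$ satisfy $155\,m(1+\log_4m)\le R/(sK)$.*

*(a) For some generator, every threshold protocol has worst-case MSE*
$$\gtrsim\min\Big\{\frac{sd}N\frac{\sqrt m}{Q},\ \frac1m\Big\}.$$

*(b) For some generator, every estimator based on the quantizer of Sec. 2.1 has worst-case MSE*
$$\gtrsim\min\Big\{\frac{sd}N\sigma^2m,\ \frac1m\Big\}.$$

For example, take $s=1$, one bit per bin, fixed $\sigma$, and $R$ at least a large constant times $KN/d$. Theorem 1, together with Theorem 2 at $m=(N/d)^{1/2}$ and $m=(N/d)^{2/3}$, gives the following.

| Feedback | Minimax MSE |
|---|---|
| Gaussian quantizer of [1] | $\gtrsim\min\{\sigma^2,1\}(d/N)^{1/2}$ |
| Best thresholds | $\gtrsim(d/N)^{2/3}$ |
| Best one-way quantizer | $\asymp(d/N)\log(1+N/d)$ |
| Real-valued fibers | $\asymp d/N$ |

## 4. PROOFS

### 4.1. Upper Bound in Theorem 1

Under (3) we have $d\le\bar d\le8d$, so it suffices to prove the version with $\bar d$. In this subsection, $\rho$ is defined using $\bar d$.

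The bound is trivial if $N<s\bar d$. We may therefore assume $N\ge2$ and $s,K\le N$. We may also assume $B\le N^2$, since the bracket in (4) is at most $3$ at $B=N^2$. Set $L=0$ if $\rho\le1$, and $L=\lceil\log_4\rho\rceil+1$ otherwise. Then
$$L\lesssim\log(1+\rho),\qquad4^{-L}\le\min\{1,1/\rho\},\qquad2^L\le4N^{3/2}.$$

Draw $X$ from any prior on $\mathcal X_0$. Let $\mathcal F_i$ be generated by the locations, random choices and messages of the first $i$ sensors. Put $X_i=\mathbb E[X|\mathcal F_i]$ and
$$\Delta_i=\frac1K\sum_k\mathbb E\big(X_i(x_i,k)-X_{i-1}(x_i,k)\big)^2.$$
This is the variance that sensor $i$ removes at its own location. The total is limited by the power, whatever the number of emitters.

**Lemma 1.** $\sum_i\Delta_i\le4s\log(KM+1)$.

*Proof.* Write $X(x,k)=sK\sum_SS(x)\theta(S,k)$, where $S$ ranges over the net fields, $\theta\ge0$ and $\sum\theta\le1$. Add one coordinate to make $\theta$ a probability vector, and let $\theta_i=\mathbb E[\theta|\mathcal F_i]$. Maps and fields lie in $[0,1]$, so the reverse triangle inequality gives, for every $x$,
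$$\begin{aligned}\frac1K\sum_k(X_i-X_{i-1})^2(x,k)&\le\frac4K\sum_k\big(\sqrt{X_i}-\sqrt{X_{i-1}}\big)^2(x,k)\\&\le4s\big\|\sqrt{\theta_i}-\sqrt{\theta_{i-1}}\big\|_2^2\le4s\,\mathrm{KL}(\theta_i\|\theta_{i-1}).\end{aligned}$$
Since $(\theta_i)$ is a martingale, the expected divergence equals $\mathbb EH(\theta_{i-1})-\mathbb EH(\theta_i)$. These terms telescope to at most $\log(KM+1)$. ∎

The next lemma shows that the digits remove a definite share of the large-scale variance, for any posterior.

**Lemma 2.** *Let $y\in[0,1]$ be a random variable that lies in some interval of length $\tau$ with probability at least $1-q$. Let $\mathcal S\subseteq\{0,\dots,L-1\}$ be an independent random set containing each index with probability $\pi>0$. Let $\mathcal G$ be generated by $\mathcal S$, the shifts, the signs, and the digits $\omega_j=\epsilon_j(\lfloor2^jy+u_j\rfloor)$ for $j\in\mathcal S$. Then*
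$$\operatorname{Var}y\lesssim\pi^{-1}\operatorname{Var}\mathbb E[y|\mathcal G]+4^{-L}q+\tau^2.$$

*Proof.* Put $w=y-\mathbb Ey$, $v=\mathbb Ew^2$ and $\delta=2^{1-L}$. Let $l_j$ and $\phi_j$ be the integer and fractional parts of $2^j\mathbb Ey+u_j$. Let $A_j^\pm$ be the indicator of $\epsilon_j(l_j\pm1)\ne\epsilon_j(l_j)$. Define
$$t_j=2^{-j}\,\mathbf 1\{\tfrac14\le\phi_j\le\tfrac34\}\,\mathbf 1\{\omega_j\ne\epsilon_j(l_j)\}\,(A_j^+-A_j^-),\qquad t=\sum_{j\in\mathcal S}t_j.$$
The variable $t$ is $\mathcal G$-measurable.

Fix $y$ and $u_j$ with $\phi_j\in[1/4,3/4]$. The mean of $t_j$ over the signs is $\pm2^{-j}/4$ if $\lfloor2^jy+u_j\rfloor=l_j\pm1$, and zero otherwise. Hence $\mathbb E[wt_j|y]\ge0$ for every $j$.

If $|w|\ge\delta$, some $j<L$ has $2^j|w|\in[3/4,3/2)$. For that $j$, the adjacent cell is hit whenever $w>0$ and $\phi_j\in[1/4,1/2]$, or $w<0$ and $\phi_j\in[1/2,3/4)$. Thus $\mathbb E[wt_j|y]\ge|w|2^{-j}/16\ge w^2/24$, and
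$$\mathbb E[wt]\ge\frac\pi{24}\,\mathbb E[w^2;|w|\ge\delta].$$
Also, $t_j\ne0$ forces $2^{-j}\le4|w|$. A sum of distinct powers of two is at most twice its largest term, so
$$\mathbb Et^2\le4\pi\,\mathbb E\sum_j4^{-j}\mathbf 1\{2^{-j}\le4|w|\}\le86\pi v.$$

If $\mathbb E[w^2;|w|\ge\delta]\ge v/2$, the claim follows from $(\mathbb E[wt])^2\le\operatorname{Var}\mathbb E[y|\mathcal G]\cdot\mathbb Et^2$.

Otherwise, $v\le2\mathbb E\min\{w^2,\delta^2\}$. For $q\ge1/8$, this gives $v\le16\delta^2q$. For $q<1/8$, let $G$ be the event that $y$ lies in the given interval. Since $\mathbb E[w;G]=-\mathbb E[w;G^c]$, Cauchy–Schwarz yields
$$\mathbb E[w^2;G]\le\tau^2+\frac{\mathbb E[w;G^c]^2}{\mathbb P(G)}\le\tau^2+\frac v7.$$
Therefore $v\le2\delta^2q+2\tau^2+2v/7$. ∎

**Lemma 3.** *Let $V$ take finitely many values, and let $\chi$ be an independent uniformly random function into $\{0,1\}^b$. Put $H=H(\chi(V)|\chi)$. The best guess of $V$ errs with probability at most $4H$ without the hash, and at most $10H/b$ given $(\chi,\chi(V))$.*

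*Proof.* Order the probabilities of $V$ as $p_1\ge p_2\ge\cdots$. By Jensen's inequality,
$$H\ge\sum_{l\ge2}p_l\gamma_l,\qquad\gamma_l=-\log\big(p_l+(1-p_l)2^{-b}\big)\ge\log\tfrac43.$$
This proves the first claim. For the second, guess the first value whose hash matches. This never errs on value $1$, and it errs on value $l$ with probability $e_l\le\min\{1,2^{-b}/p_l\}$. If $p_l\ge2^{-b/2}$, then $be_l\le2$. Otherwise, $b\le2+2\gamma_l/\log2$. In both cases $be_l\le10\gamma_l$. ∎

*Completion of the upper bound.* Suppose first that $B\ge2$. Let $v_i=\mathbb E\|X-X_{i-1}\|^2$. As $x_i$ is fresh and uniform, $v_i$ is the expected posterior variance of fiber $i$, averaged over bins, before its message. Let $v_i'$ be the same quantity after the hash, and $v_i''$ after the digits. Then $v_i-v_i''=\Delta_i$.

Let $q_i$ be the error probability of the best guess of the rounded fiber $V_i$ after its hash. Apply Lemma 2 to each bin, conditionally on everything up to that hash, with $\tau=1/N$ and $\pi=\min\{1,b/(KL)\}$. This gives
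$$v_i'\lesssim(1+KL/B)(v_i'-v_i'')+4^{-L}q_i+N^{-2}.$$
For $L=0$, use $v_i'\le q_i+N^{-2}$ instead. Adding $v_i-v_i'$, we obtain
$$v_i\lesssim(1+KL/B)\Delta_i+4^{-L}q_i+N^{-2}.\tag{5}$$

Given $U$, the messages are functions of $X$. The conditional entropies of the hashes therefore sum to at most $\log|\mathcal X_0|$. If $R\le NB/\bar d$, this is $\lesssim R\bar d$ by (2). Otherwise we use $q_i\le1$. With Lemma 3, both cases give
$$\frac1N\sum_iq_i\lesssim\rho\,\frac{sK\bar d}{NB}.\tag{6}$$

If $B=1$, define $q_i$ and apply Lemma 2 before the hash, and use the first claim of Lemma 3. Each item is sent with probability $1/2$. Hence the variance that the digit would remove is at most $2\Delta_i$, and the hash entropies sum to at most $2\log|\mathcal X_0|$. So (5) and (6) still hold.

The Bayes risk is at most $N^{-1}\sum_iv_i$. By Lemma 1, (5) and (6), it is
$$\lesssim\frac{s\bar d}N\Big[1+\frac{KL}B+\frac KB\min\{1,\rho\}\Big],$$
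which has the required order. Sec. 3.2 turns this into a bound at every point of $\mathcal X_0$.

Finally, let $X\in\mathcal X_g$. By (2), its entries differ from those of $\widetilde X$ by at most $3N^{-5}$. Because the shifts are uniform, the two maps produce different messages with probability at most $3N^{-5}\cdot NK(N+2^L)\lesssim1/N$. The loss is at most one, so the bound extends to $X$. ∎

### 4.2. Lower Bound in Theorem 1

Put $h=\lfloor d/8\rfloor$. Condition (3) implies $n\ge d\ge72$, so $h\ge d/9$. For $p\ge1/N$, a *patch of size $p$* is a set of $\lfloor pn\rfloor$ grid points. It occupies a fraction of the grid between $p/2$ and $p$. Patches are always disjoint.

**Lemma 4.** *Any list of at most $n^33^h$ fields in $[0,1]^n$ lies in the range of a generator.*

*Proof.* A maximal $(2\sqrt n/P)$-separated subset of the latent ball has at least
$$\big(P\zeta/(2\sqrt n)\big)^D\ge e^{d/4}\ge n^33^h$$
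points, where we used $n\le P\zeta\le e^{d/32}$. Assign a point $z_l$ to each field $S_l$, and set
$$g(z)=\sum_l\big(1-P\|z-z_l\|_2/\sqrt n\big)_+S_l.$$
The summands are $P$-Lipschitz and vanish outside disjoint open balls. ∎

**Step 1: Too few sensors.** Take $s$ groups of $h$ patches of size $1/N$. List the indicators of all unions of patches within one group. Give each patch an independent fair bit as its value in all bins, and set the map to zero elsewhere. This uses $s$ emitters with all-one spectra, so the map belongs to $\mathcal X_g$.

A patch contains no sensor with probability at least $1/4$. Hence every estimator has average MSE at least
$$sh/(32N),\tag{7}$$
even from unquantized fibers. Each remaining bound has the form $\gtrsim shp$. By (7), we may assume $p\ge1/N$ when proving it.

**Remark 1.** Step 1 does not use $K\le D$. With $\kappa=\sqrt K$, failure probability $1/K$ and the other parameters fixed, the bound printed in [1, Theorem 1] tends to zero as $K\to\infty$. This contradicts (7).

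**Step 2: Too few bits.** Put
$$F=\min\{K,\lfloor R/s\rfloor\},\qquad p=\min\{F/(32NB),1/(sh)\}.$$
Repeat the construction with patches of size $p$ and $F$ disjoint bands of $\lfloor K/F\rfloor$ bins. Draw an independent bit for each patch and band. This uses $sF\le R$ emitters and respects (1).

Given $U$, the messages from one patch have entropy at most $NpB\le F/32$, and the other messages are independent of its bits. The average mutual information between a bit and the data is therefore at most $1/32$. By Pinsker's and Jensen's inequalities, any guesses of the bits have average error probability at least
$$\tfrac12-\sqrt{1/64}=\tfrac38.\tag{8}$$
The bands cover at least half of the bins, so
$$\mathcal E_B\gtrsim shp\gtrsim\frac{sd}N\frac KB\min\{1,\rho\}.$$
Together with (7), this proves the lower bound when $\rho<256$.

**Step 3: One generator for all scales.** For $L\ge1$, suppose that $4^Lsh$ patches fit in the grid. Arrange them in $4^L$ rows and $sh$ columns. Divide the columns into $s$ groups of $h$. For $0\le j<L$, divide the rows into runs of $4^j$. A *$j$-block* consists of the $4^jsh$ patches in one run. An *$L$-digit number* is an element of $2^{-L}\mathbb Z\cap[0,1)$.

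**Lemma 5.** *There is a generator with the following property. Let $j<L$ satisfy $R\ge155L4^jsK$, and fix a $j$-block. For each patch $e$ of the block, choose $L$-digit numbers $y(e,k)$ whose truncations $y_0(k)$ to $j$ digits do not depend on $e$. Then $\mathcal X_g$ contains the map equal to*

- *$(34+y(e,k))/70$ on each patch $e$ of the block,*
- *$(34+y_0(k))/70$ on the other patches,*
- *zero elsewhere.*

*Proof.* Put $m=4^j$. We first find $W\in\{\pm1\}^{m\times16m}$ with
$$\|W^\top\xi\|_1\ge m\|\xi\|_2\quad\text{for all }\xi.\tag{9}$$
Take independent random signs. For unit $\xi$, Khintchine's inequality gives $\mathbb E\|W^\top\xi\|_1\ge16m/\sqrt3$. Symmetrization and contraction [18] give
$$\mathbb E\sup_{\|\xi\|_2=1}\big(\mathbb E\|W^\top\xi\|_1-\|W^\top\xi\|_1\big)\le2\,\mathbb E\|W\epsilon\|_2\le8m,$$
where $\epsilon$ is an independent sign vector. As $16/\sqrt3-8>1$, some $W$ satisfies (9). Fix one for each $j$. Comparing support functions shows that $W[-1/m,1/m]^{16m}$ contains the Euclidean unit ball.

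Now fix a bin and a group. Within the block, $f=y-y_0$ is an $m\times h$ matrix with entries in $[0,m^{-1/2})$. Thus $f=WA$ with entries of $A$ in $[-1/m,1/m]$. Round $A$ toward zero to multiples of $\delta=2^{-4L-4}$. The residual has entries in $\delta\mathbb Z$ of magnitude at most $16m\delta\le1/m$. We obtain the exact identity
$$f=[W,\ \mathrm{Id}]\,A',\qquad A'=\sum_{l=2j}^{4L+4}2^{-l}A_l,\qquad A_l\in\{0,\pm1\}^{17m\times h}.$$

Hence $f=\sum_r\lambda_r\varphi_r$, with at most $17m(4L+5)$ terms, $\lambda_r>0$ and $\sum_r\lambda_r\le34$. Each $\varphi_r$ is a column of $[W,\mathrm{Id}]$ times a row in $\{0,\pm1\}^h$. Add a term with $\varphi=0$ to make the weights sum to $34$.

Extend each $\varphi_r$ by zero to the other patches of the group. Use an emitter of power $\lambda_r/35$ whose SLF is $(1+\varphi_r)/2$ on the group and zero elsewhere. Add an emitter of power $y_0/70$ whose SLF is the indicator of the group. These emitters transmit only in the fixed bin and produce the stated values. They number at most $155Lm$, and their total power is below one. Repeating this for all groups and bins respects (1).

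Over all scales, blocks and groups, at most $18Ls4^L3^h\le n^33^h$ different SLFs occur. Lemma 4 applies. ∎

**Step 4: Every protocol neglects some scale.** Let $\rho\ge256$, and put
$$L=\lfloor(\log_2\rho)/8\rfloor,\qquad p=KL/(32NB).$$
The patches fit, because $4^Lshp\le4^LL/\rho\le1$. Lemma 5 applies for all $j<L$, because $155L4^{L-1}\le2^{8L}\le R/(sK)$.

Fix a protocol for that generator. For one patch $e$, consider the experiment in which its fiber is $(34+y(e,\cdot))/70$, with $K$ independent uniform $L$-digit numbers. Let $T_j^e\in\{0,1\}^K$ collect their $j$th digits, and let $Y_e$ collect the messages from the patch. Since the protocol is one-way, this defines the joint law of $(U,T^e,Y_e)$ without reference to other patches. The chain rule gives
$$\sum_{j=0}^{L-1}I(T^e_{j+1};Y_e\mid T^e_1,\dots,T^e_j,U)\le NpB=KL/32.$$
Average over scales and patches. For some $j$ and some $j$-block, the $j$th summand averages at most $K/32$ over the block.

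Draw a map from Lemma 5 for this block, with uniform common prefixes $y_0(k)$ and independent uniform remaining digits. Reveal the prefixes to the center. Each patch of the block has exactly the law considered above. Given $U$ and the prefixes, the pairs $(T^e,Y_e)$ are independent, and all other messages are deterministic. The $K$ entries of $T^e_{j+1}$ are independent, so the average information about one entry is at most $1/32$. Hence (8) holds for these digits.

At any grid point of $e$, guess the digit by comparing $\hat y=70\widehat X-34$ with the conditional mean of $y$ given its prefix. With probability at least $3/4$, $y$ is at least $2^{-j}/8$ from this mean. If the guess is also wrong, then $|\hat y-y|\ge2^{-j}/8$. On average over the block and the bins, both events occur with probability at least $3/8-1/4=1/8$. Thus
$$\mathcal E_B\ge4^jsh\cdot\frac p2\cdot\frac18\Big(\frac{2^{-j}}{560}\Big)^2\gtrsim shp\gtrsim\frac{sd}N\frac KB\log(1+\rho).$$
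Together with (7), this completes Theorem 1. ∎

### 4.3. Proof of Theorem 2

Choose $j$ with $m/4<4^j\le m$, and set $L=j+1$. Let $p=\min\{p_0,1/(4^Lsh)\}$, where
$$p_0=\frac{2^j}{2NQ}\ \text{ for (a)},\qquad p_0=\frac{\sigma^24^j}N\ \text{ for (b)}.$$
Use the prior of Step 4 on any $j$-block, and reveal the prefixes. Each patch and bin then has two equally likely values, $2^{-L}/70$ apart. These choices are independent.

(a) A threshold separates the two values for at most one of the $2^j$ prefixes. A patch has at most $NpQ$ thresholds per bin on average. With probability at least $1/2$, none separates the values, and the data are independent of the last digit.

(b) Both values are at least $34/70$, so their images under $\log(\cdot+a)$ differ by at most $2^{-L}$. Even before quantization, the expected divergence between the two hypotheses is at most $Np4^{-L}/(2\sigma^2)\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$.

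In both cases, the digit is misjudged with probability at least $1/4$. Each mistake costs squared error at least $(2^{-L}/140)^2$. Summing over the block gives MSE $\gtrsim shp\gtrsim\min\{sdp_0,1/m\}$. ∎

## 5. CONCLUSION

Under (3), we determined the worst-case error of deep SC with one-way feedback, up to absolute constants. At fixed total power and one bit per bin, many emitters cost a logarithmic factor with the best quantizer and a polynomial factor with thresholds. The lower bounds use constructed generators, so a particular trained network may be easier. The upper bound relies on noiseless fibers and an exact model. Robustness to mismatch, efficient decoding, and the sharp dependence on $K$ when $K\gg D$ remain open.

## 6. REFERENCES

[1] S. Timilsina, S. Shrestha, and X. Fu, "Deep spectrum cartography using quantized measurements," in *Proc. IEEE ICASSP*, 2023.

[2] S. Timilsina, S. Shrestha, and X. Fu, "Quantized radio map estimation using tensor and deep generative models," arXiv:2303.01770, 2023.

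[3] S. Shrestha, X. Fu, and M. Hong, "Deep spectrum cartography: Completing radio map tensors using learned neural models," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[4] G. Zhang, X. Fu, J. Wang, X.-L. Zhao, and M. Hong, "Spectrum cartography via coupled block-term tensor decomposition," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[5] D. Romero, S.-J. Kim, G. B. Giannakis, and R. López-Valcarce, "Learning power spectrum maps from quantized power measurements," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[6] S. Timilsina, S. Shrestha, L. Cheng, and X. Fu, "Domain-factored untrained deep prior for spectrum cartography," arXiv:2501.14116, 2025.

[7] L. Xu, R. Shrestha, and X. Fu, "Completing radio map tensors via factor diffusion posterior sampling," arXiv:2610.15980, 2026.

[8] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inform. and Comput.*, vol. 132, 1997.

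[9] A. B. Tsybakov, "Optimal rates of aggregation," in *Proc. COLT*, 2003.

[10] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750, 2026.

[11] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[12] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[13] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564, 2026.

[14] A. Neyman, "The maximal variation of martingales of probabilities and repeated games with incomplete information," *J. Theoret. Probab.*, vol. 26, 2013.

[15] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

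[16] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] Z. Liu and J. Scarlett, "Information-theoretic lower bounds for compressive sensing with generative models," arXiv:1908.10744, 2019.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
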